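# Seq2Tens at Every Depth: Tight Size Bounds for Tensor-Network Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Seq2Tens layers evaluate only rank-one functionals of iterated sums, and rely on stacking to win back the lost rank. We determine how much is won back, at every depth, for every tensor-network format with one core per position and worst-case cores. Consider causal, differenced stacks of depth $D$, with arbitrary smooth static maps and arbitrary order. The least state size needed to approximate such a functional, together with its derivatives, is given by a max–min formula: take the cheapest contraction, measured by border rank, in the most expensive $D$-level bracketing of an initial segment of the network. The formula is tight up to factors that depend only on the graph and on $D$. It interpolates between border rank at depth one and tensor-train rank at large depth, and gives different depth laws for chains, grids and networks with long-range bonds. We also prove lower bounds for constant mean squared error when the output has bounded degree, and for exact computation on long sequences by ReLU stacks of bounded order without differencing.

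## 1 Introduction

Iterated sums describe a sequence by tensors of increasing degree. Their linear functionals are expressive, but the tensors are too large to store. Toth, Bonnier and Oberhauser (2021) proposed to evaluate only rank-one functionals, each of which is a short recursion, and to compensate by stacking the resulting layers. Their Appendix C shows that a low-degree functional in a higher layer acts as a high-degree functional of the input. This leaves open the question on which the design rests: *given a functional of high rank and a depth $D$, how large must the stack be?*

The static feature maps make this question difficult. They can be arbitrary neural networks, so neither counting parameters nor counting degrees gives a lower bound.

**Contribution.** We answer the question for tensor networks on an arbitrary graph with one core per position, in the worst case over the cores. Size means the number of scalars in the recurrent state; static maps are free.

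1. For causal, differenced stacks with smooth static maps, and approximation together with derivatives, we give a formula for the optimal size at every depth. It is tight up to factors independent of the bond dimension (Theorem 3.1).
2. We prove two variants of the lower bound. One gives a constant relative mean squared error for outputs of bounded degree (Theorem 4.1). The other covers exact computation on long sequences by stacks of bounded order with ReLU maps, time embeddings and no differencing (Theorem 4.2).
3. We evaluate the formula on examples. For a product of $m$ matrices, depth $D$ costs as much as a single layer costs for a product of $\lfloor m^{1/D}\rfloor$ matrices. Other graphs obey other laws (Section 5).

The upper bound factors the target through a chain of subalgebras. The lower bound builds Lie brackets of inputs to which no layer of the stack responds. Both lead to the same recursion.

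**Outline.** Section 2 defines the targets and the stacks. Section 3 states the main theorem, Section 4 its variants, and Section 5 the examples. Section 6 discusses earlier work and limitations. All proofs are in the appendices.

## 2 Tensor networks as functions of sequences

**The algebra of a network.** Let $G$ be a loopless multigraph on $\{1,\dots,m+1\}$. The vertices in $[m]=\{1,\dots,m\}$ are *positions*, and edges to the vertex $m+1$ are output legs. Each edge carries a copy of $\mathbb R^n$.

For a nonempty interval $J\subseteq[m]$, let $\partial J$ be the set of edges with exactly one end in $J$. Put
$$E_J=(\mathbb R^n)^{\otimes\partial J},\qquad \mathcal A=\bigoplus_J E_J .$$
If $J'$ starts immediately after $J$, the product $E_J\times E_{J'}\to E_{J\cup J'}$ contracts the edges between $J$ and $J'$, with a factor $n^{-1/2}$ per edge. All other products are zero. Then $\mathcal A$ is an associative algebra in which products of more than $m$ elements vanish. We adjoin a unit, so that $1+\mathcal A$ is a group.

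**The target.** Inputs are sequences in $E=\bigoplus_{v\in[m]}E_{\{v\}}\subset\mathcal A$, written $x_t=(x_t^1,\dots,x_t^m)$. Define
$$F_G(x_1,\dots,x_L)=\sum_{t_1<\dots<t_m}x^1_{t_1}\cdots x^m_{t_m}=\Big(\prod_{t=1}^L(1+x_t)\Big)_{[m]},$$
where a subscript $J$ denotes the component in $E_J$.

Each coordinate of $F_G$ is a linear functional of the degree-$m$ Seq2Tens feature $\sum x_{t_1}\otimes\dots\otimes x_{t_m}$. Every functional in the format $G$ with bond dimension $n$ arises from $F_G$ by a linear map on the entries of the sequence, given by its cores. So $F_G$ is the hardest functional of its format. Paths give tensor trains, cycles give tensor rings, and grids give projected entangled pair states.

**Stacks of rank-one units.** A *unit* of order $k$ with scalar gates $\gamma^1_t,\dots,\gamma^k_t$ has state $(h^0,\dots,h^k)$. It starts at $(1,0,\dots,0)$, keeps $h^0$ fixed, and follows $h^i_t=h^i_{t-1}+h^{i-1}_{t-1}\gamma^i_t$. Hence
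$$h^k_t=\sum_{t_1<\dots<t_k\le t}\gamma^1_{t_1}\cdots\gamma^k_{t_k},$$
which is the rank-one functional of Toth et al.

**Definition 2.1.** A *stack* of depth $D$ consists of $D$ finite, possibly empty, layers of units, with states $s=(s^1,\dots,s^D)$. Each gate in layer $\ell$ is a smooth function of $(s^{<\ell}_{t-1},x_t)$. The output is a smooth function of the final state. The *size* is the dimension of $s$. The stack is *differenced* if all gates vanish whenever $x_t=0$.

The current states of the lower layers are functions of $(s^{<\ell}_{t-1},x_t)$, so gates may use them too. This allows any smooth static map between layers and any skip connection. A layer of width $N$ and order $M$ in the sense of Toth et al. has size at most $N(M+1)^2$.

In a differenced stack we think of $x_t$ as an increment. The condition holds when every layer is driven by $x_t$ and by increments of functions of the lower layers, and it expresses invariance under time warping.

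**Definition 2.2.** $S_D(G,n)$ is the least $S$ for which some sequence of differenced stacks, of depth $D$ and size at most $S$, converges to $F_G$. Convergence is required for each length $L$, uniformly on compact sets, together with all derivatives of order at most $m$.

## 3 The cost of a deep low-rank representation

**Splits.** A *split* $P=(J_1,\dots,J_k)$ of an interval $J$ is a partition into $k\ge1$ consecutive intervals. It has the multilinear form
$$T_P(z,w_1,\dots,w_k)=\langle z,w_1\cdots w_k\rangle,\qquad z\in E_J,\ w_i\in E_{J_i}.$$
Let $G_P$ be obtained from $G$ by collapsing each $J_i$ to a vertex $i$, collapsing everything outside $J$ to a vertex $0$, and deleting loops. Up to a scalar, $T_P$ contracts all edges of $G_P$.

We write $\underline R(T)$ for the real *border rank* of $T$: the least $r$ such that $T$ is a limit of sums of $r$ rank-one tensors.

**Bracketings.** A bracketing of $J$ of depth $0$ is $J$ itself. A bracketing of depth $\ell\ge1$ is a split of $J$ together with a bracketing of depth $\ell-1$ of each part. Define
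$$\rho_0(J)=\infty,\qquad \rho_\ell(J)=\max_{P=(J_1,\dots,J_k)}\min\big\{\underline R(T_P),\ \rho_{\ell-1}(J_1),\dots,\rho_{\ell-1}(J_k)\big\},\tag{1}$$
and put $\rho_D(G,n)=\max_{1\le j\le m}\rho_D([j])$. Equivalently,
$$\rho_D(G,n)=\max_{\mathcal B}\ \min_{P\in\mathcal B}\ \underline R(T_P),$$
where $\mathcal B$ ranges over depth-$D$ bracketings of initial intervals, and $P$ over the splits in $\mathcal B$.

**Theorem 3.1.** *For every $G$ and $D\ge1$ there is $c=c(G,D)>0$ such that, for all $n$,*
$$c\,\rho_D(G,n)\ \le\ S_D(G,n)\ \le\ (m+1)2^{m+1}\rho_D(G,n).$$
*The upper bound uses polynomial gates, a polynomial readout and units of order at most $m$. With rank in place of border rank in (1), the same upper bound holds for exact computation.*

**Some intuition: the stack does not choose the bracketing.** To contract a network offline, one picks a good bracketing and pays for its most expensive step. Here the quantifiers are reversed.

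Suppose the lower layers fail to track some adjacent intervals $J_1,\dots,J_k$. The next layer can track their union only by multiplying them inside its own recursion, which costs $\underline R(T_P)$. If it cannot afford this, the union is untracked as well. A bracketing in which every split is unaffordable therefore defeats the stack. The upper bound says that there is no other obstruction.

## 4 Other errors and other architectures

**Constant error.** Let $\operatorname{cut}(P)$ be the size of a maximum cut of $G_P$. For a stack with output $f$, define its *multilinear term* by
$$f^{(m)}(x_1,\dots,x_m)=\partial_{\theta_1}\cdots\partial_{\theta_m}f(\theta_1x_1,\dots,\theta_mx_m)\big|_{\theta=0}.$$

**Theorem 4.1.** *Let $f$ be the output of a differenced stack of depth $D$ and size $S\ge1$. Suppose some depth-$D$ bracketing of an initial interval satisfies*
$$n^{\operatorname{cut}(P)}\ge4m^2D^2(6m)^k S$$
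*for each of its splits $P=(J_1,\dots,J_k)$. Then, for independent standard Gaussian $\xi_1,\dots,\xi_m\in E$,*
$$\mathbb E\|f^{(m)}(\xi)-F_G(\xi)\|^2\ge2^{-m-1}\,\mathbb E\|F_G(\xi)\|^2 .$$
*Suppose also that $f$ is a polynomial of degree at most $\Delta$ on sequences of length $m$. Let $x_i=\theta_i\xi_i$, with independent $\theta_i$ uniform on $[-1,1]$. Then*
$$\mathbb E\|f(x)-F_G(x)\|^2\ge c(m,\Delta)\,\mathbb E\|F_G(x)\|^2,\qquad c(m,\Delta)>0 .$$

The relative error does not depend on $n$ or on the magnitude of the weights. The degree condition holds with $\Delta=M^D$ for stacks of order $M$ whose readout is linear and whose gates are linear in $x_t$ and in the increments of the lower layers.

**No differencing, time embeddings and ReLU maps.** Theorems 3.1 and 4.1 use smoothness at the zero sequence. For exact computation on long sequences, the obstruction is present on every open set.

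**Theorem 4.2.** *Consider a stack of depth $D$ and size $S$ whose units have order at most $M$. It need not be differenced, its gates may depend on $t$, and its gates and readout may be smooth maps or ReLU networks. If its output equals $F_G$ on a nonempty open set of sequences of some length $L\ge S+m+1$, then*
$$S\ge c(G,D)\,M^{-m}\rho_D(G,n).$$

## 5 Examples

We write $\asymp$ for equality up to factors depending only on $G$ and $D$, and put $K=\lfloor m^{1/D}\rfloor$.

**From border rank to tensor-train rank.** Let $\kappa=\max_j|\partial[j]|$ be the cutwidth of $G$ in the given order. Then $n^\kappa$ is the tensor-train rank of $F_G$, with the output placed last.

**Corollary 5.1.** *$\rho_1(G,n)$ is the border rank of the tensor that contracts all of $G$. For every $D$ we have $n^\kappa\le\rho_D(G,n)\le n^{(K+1)\kappa}$. For $D\ge m$ we have $\rho_D(G,n)=n^\kappa$.*

**Matrix products.** Let $G$ be the cycle $1,2,\dots,m+1$. Up to a scalar, $F_G$ is then the iterated sum of a product of $m$ matrices of size $n\times n$.

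**Corollary 5.2.** *For this graph,*
$$S_D(G,n)\asymp\underline R\big(\operatorname{tr}(w_0w_1\cdots w_K)\big).$$
*In particular, $S_D\asymp n^{K+1}$ for odd $K$. If $2^D\le m<3^D$, then $S_D=n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.*

Border ranks in Theorem 3.1 therefore cannot be replaced by explicit powers of $n$ without determining $\omega$.

**A combinatorial exponent.** Let $e_D(G)$ be defined like $\rho_D(G,n)$, with the number of edges of $G_P$ in place of $\underline R(T_P)$.

**Corollary 5.3.** *For constants $c,C>0$ depending on $G$ and $D$,*
$$c\,n^{e_D(G)/2}\le S_D(G,n)\le C\,n^{e_D(G)}.$$
*The exponent takes the following values.*

| Network | $e_D(G)$ |
|---|---|
| Product of $m$ matrices | $\lfloor m^{1/D}\rfloor+1$ |
| Grid with $b\ge2$ rows of length $a$, read row by row | between $\frac13ab^{1/D}$ and $4ab^{1/D}$ |
| Dyadic network with parameter $0<\alpha<1$ | $\Theta\big(m^{(1-\alpha)/(1-\alpha^D)}\big)$ for fixed $\alpha,D$ |

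The dyadic network has $m=2^h$ positions. For $1\le i\le h$, the first and last positions of each dyadic block of length $2^i$ are joined by $\lceil2^{(1-\alpha)i}\rceil$ edges. The grid and the dyadic network have no output legs.

The benefit of depth thus depends on the dependence structure. The power of $m$ in $e_D$ is $1/D$ for a chain and $(1+1/D)/2$ for a square grid. With long-range bonds it approaches its limit $1-\alpha$ geometrically in $D$.

## 6 Related work and Summary

**Related work.** Cohen et al. (2016) and Khrulkov et al. (2018) separate hierarchical and tensor-train formats from the CP format. The latter separation corresponds to the two endpoints in Corollary 5.1.

For linear recurrent models, Muça Cirone et al. (2024) show that chaining diagonal layers restores expressivity, and Walker et al. (2025) study structured single layers. The closest approach to ours is that of Heo et al. (2026). They relate depth to towers of Lie algebra extensions, and simulate words of bounded length with logarithmically many abelian layers and exponentially large state. Shakerinava et al. (2026) characterize the groups that diagonal stacks track at finite precision. Such solvability obstructions do not apply here, since one sufficiently large layer computes $F_G$. Zubić et al. (2026) prove size bounds for function composition at finite precision. Lizaire et al. (2026) use polynomial degree to separate depths of bilinear recurrences.

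The $D$-th root for matrix products is familiar from arithmetic formulas. Tavenas et al. (2022) prove lower bounds of this shape for homogeneous non-commutative formulas of small depth. Our model has free nonlinear gates and a proof of a different kind, and Theorem 3.1 is tight for every graph.

Several tools are borrowed. The factorization in Appendix B is a discrete cascade decomposition in the tradition of Krener (1977). Testing a realization against Lie polynomials goes back to Fliess (1983), and the vector fields used in Appendix D.2 appear in Jakubczyk and Sontag (1990). For graph tensors and the maximum-cut bound, see Christandl and Zuiddam (2019) and Christandl et al. (2019). Lemma A.1 uses degeneration to Borel-fixed subspaces, a border-rank technique of Landsberg and Michałek (2017).

**Summary.** For tensor-network functionals, one recursion over bracketings determines the optimal state size of a differenced low-rank stack at every depth, up to constant factors. The constant $c(G,D)$ is very small, and we do not count the cost of the static maps. We do not treat bidirectional layers or convolutions over several past inputs. We also make no claim about approximation in the uniform norm alone by arbitrarily steep static maps.

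## Guide to the appendices

Appendix A collects facts about graph tensors. Appendix B gives the construction and needs only fact (A1). Appendix C proves the lower bound, Appendix D its two variants, and Appendix E the corollaries.

## A Graph tensors

For a loopless multigraph $H$, let $T_n(H)$ be the multilinear form that contracts all edges. It has one argument $w_i\in E_i=(\mathbb R^n)^{\otimes\partial i}$ per vertex. The following facts are standard.

**(A1)** Merging two vertices and deleting loops does not increase rank or border rank. Indeed, grouping two factors preserves rank-one tensors, and the edges between them contribute only a fixed nonzero vector.

**(A2)** The flattening of $T_n(H)$ along a cut with $r$ edges has exactly $n^r$ nonzero singular values, all equal. If $H$ has $e$ edges, it follows that
$$n^{e/2}\le n^{\operatorname{maxcut}(H)}\le\underline R(T_n(H))\le n^e.$$

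**(A3)** If $n\le qn'$ for an integer $q$, and $H$ has at most $e$ edges, then $\underline R(T_n(H))\le q^e\underline R(T_{n'}(H))$. To see this, divide the range of each index into at most $q$ blocks.

The next lemma shows that restricting to large subspaces loses only a constant fraction of the border rank.

**Lemma A.1.** *Let $H$ have vertices $0,\dots,k$ and at most $e$ edges, where $e\ge1$. Let $0<\delta\le1$ and $\varepsilon=(\delta/4e)^e$. Suppose the subspaces $W_i\subseteq E_i$ satisfy*
$$\dim W_0\ge\delta\dim E_0,\qquad \operatorname{codim}W_i\le\varepsilon\dim E_i\quad(i\ge1).$$
*Then the restriction of $T_n(H)$ to $W_0\times\dots\times W_k$ has border rank at least $\varepsilon\,\underline R(T_n(H))$.*

*Proof.* Let $r$ be the border rank of the restriction. Let $\mathcal C$ be the set of tuples of subspaces, of the given dimensions, on which $T_n(H)$ has border rank at most $r$. It is closed in the product of Grassmannians, as one sees by choosing convergent bases.

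Orient the edges. Acting by $g\in GL_n$ at the head of an edge and by $g^{-\top}$ at its tail preserves $T_n(H)$, and hence preserves $\mathcal C$.

*Step 1: coordinate subspaces.* Act on all edges by diagonal matrices whose entries are generic real powers of $t$. Distinct basis tensors of each $E_i$ are scaled by distinct powers. Letting $t\to\infty$ gives a tuple in $\mathcal C$ in which each $W_i$ is spanned by the basis tensors indexed by some set $C_i\subseteq[n]^{\partial i}$.

*Step 2: monotone index sets.* Among such tuples, choose one that maximizes the sum, over all multi-indices in all $C_i$, of the head indices minus the tail indices.

Fix an edge and $a<b$. Act by $e_a\mapsto e_a+te_b$ at its head and by $e_b\mapsto e_b-te_a$ at its tail, and let $t\to\infty$. The limit is again a coordinate tuple in $\mathcal C$. At the head, $a$ is replaced by $b$ in each multi-index for which the result was absent. At the tail, $b$ is replaced by $a$ in the same way. By maximality nothing changes.

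Call large values *better* at a head and small values *better* at a tail. We have shown that each $C_i$ is closed under replacing an index by a better one.

*Step 3: a large box.* Put $\eta=\delta/4e$, $u=\lceil4\eta n\rceil$ and $v=\lfloor\eta n\rfloor$. At an isolated vertex, $W_i=E_i=\mathbb R$. Consider a vertex of degree $d\ge1$.

At vertex $0$, the set $C_0$ contains every multi-index made of the $u$ best values. Otherwise each element of $C_0$ would have an index among the $u-1$ best. This would give $|C_0|\le d(u-1)n^{d-1}<\delta n^d$.

At a vertex $i\ge1$, the set $C_i$ contains every multi-index that avoids the $v$ worst values. Otherwise it would miss at least $(v+1)^d>\varepsilon n^d$ multi-indices.

Every edge therefore has at least $u-2v\ge2\eta n$ values that are allowed at both ends. Restricting to them gives $r\ge\underline R(T_{\lceil2\eta n\rceil}(H))$. Apply (A3) with $q=\lceil1/(2\eta)\rceil\le1/\eta$. ∎

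## B Constructing the stack

We prove the upper bound of Theorem 3.1. Write $\rho=\rho_D(G,n)$, and put
$$\mathcal U_\ell=\{J:\rho_\ell(J)>\rho\},\qquad\mathcal A_\ell=\bigoplus_{J\in\mathcal U_\ell}E_J .$$
Then $\mathcal A_0=\mathcal A$, and $\mathcal U_D$ contains no initial interval.

**Lemma B.1.** *For $\ell\ge1$, the space $\mathcal A_\ell$ is a right ideal of the algebra $\mathcal A_{\ell-1}$.*

*Proof.* Assume inductively that $\mathcal U_{\ell-1}$ is closed under concatenation. By (1), an interval $J\in\mathcal U_\ell$ has a split $P$ into members of $\mathcal U_{\ell-1}$ with $\underline R(T_P)>\rho$. So $J\in\mathcal U_{\ell-1}$.

If $J'\in\mathcal U_{\ell-1}$ starts immediately after $J$, append it to $P$ to get a split $P'$. Merging its vertex with vertex $0$ turns $G_{P'}$ into $G_P$. By (A1), $J\cup J'\in\mathcal U_\ell$. In particular, $\mathcal U_\ell$ is closed under concatenation. ∎

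**One factor per layer.** We define sequences $g^\ell_t\in\mathcal A_\ell$ and their products $Z^\ell_t=\prod_{r\le t}(1+g^\ell_r)$, starting from $g^0_t=x_t$. Let $\pi_\ell$ delete the components in $\mathcal A_\ell$. Given $g^{\ell-1}$, put
$$U^\ell_t=\pi_\ell(Z^{\ell-1}_t),\qquad V_t=U^\ell_{t-1}(1+g^{\ell-1}_t),\qquad1+g^\ell_t=V_t\,\pi_\ell(V_t)^{-1}.\tag{2}$$
By Lemma B.1,
$$g^\ell_t=(V_t-\pi_\ell V_t)\,\pi_\ell(V_t)^{-1}\in\mathcal A_\ell,\qquad Z_t^{\ell-1}-V_t=(Z^{\ell-1}_{t-1}-U^\ell_{t-1})(1+g^{\ell-1}_t)\in\mathcal A_\ell .$$
The second relation gives $\pi_\ell(V_t)=U^\ell_t$. The product defining $Z^\ell_t$ therefore telescopes to $Z^{\ell-1}_t(U^\ell_t)^{-1}$, and
$$\prod_{t\le L}(1+x_t)=Z^D_L\,U^D_L\cdots U^1_L .$$
No interval in $\mathcal U_D$ starts at position $1$. Hence $Z^D_L-1$ contributes nothing to the $[m]$-component, and
$$F_G=(U^D_L\cdots U^1_L)_{[m]}.\tag{3}$$

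**Computing a factor with rank-one units.** The nonconstant components of $U_t^\ell$ are indexed by $J\in\mathcal U_{\ell-1}\setminus\mathcal U_\ell$. They equal
$$(U^\ell_t)_J=\sum_{(J_1,\dots,J_k)}\ \sum_{t_1<\dots<t_k\le t}(g^{\ell-1}_{t_1})_{J_1}\cdots(g^{\ell-1}_{t_k})_{J_k},\tag{4}$$
where the outer sum is over splits of $J$ into members of $\mathcal U_{\ell-1}$. Since $J\notin\mathcal U_\ell$, each such split has border rank at most $\rho$.

Replace each $k$-fold product in (4) by a nearby multilinear map
$$(w_1,\dots,w_k)\mapsto\sum_{a=1}^{\rho}z_a\prod_{i=1}^k\langle\phi_{a,i},w_i\rangle,\qquad z_a\in E_J .$$
The inner sum in (4) becomes a linear function of $\rho$ units, with gates $\langle\phi_{a,i},(g^{\ell-1}_t)_{J_i}\rangle$. These units form layer $\ell$. We compute $g^\ell_t$ by the last two formulas of (2), and use (3) as the readout.

Inversion in $1+\mathcal A$ is a polynomial map. So $g^\ell_t$ is a polynomial in $U^\ell_{t-1}$ and $g^{\ell-1}_t$, and it vanishes when $g^{\ell-1}_t=0$. By induction it is a polynomial in $(s^{\le\ell}_{t-1},x_t)$ that vanishes at $x_t=0$. We have therefore defined a differenced stack.

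For fixed $L$, its output is a polynomial jointly in the inputs and in the coefficients of the substituted multilinear maps. As these maps tend to the true products, the output tends to $F_G$ with all derivatives.

Each interval is handled in at most one layer. A split is determined by its cut points in $\{0,\dots,m\}$, so there are fewer than $2^{m+1}$ splits in total. The size is thus at most $(m+1)2^{m+1}\rho$. If rank replaces border rank throughout, the same proof needs no approximation. ∎

## C Lie polynomials that a stack cannot detect

### C.1 Cascades and their vector fields

We work in a larger class. For $b\ge1$, a *$b$-banded cascade* has row-vector states $s=(s^1,\dots,s^D)\in\mathbb R^S$, an initial state $s_0$, a smooth readout $h$, and an update
$$\tau_x(s)^\ell=s^\ell A_\ell(s^{<\ell},x).$$
Here $A_\ell$ is smooth, $A_\ell(\cdot,0)=I$, and the $(i,j)$ entry of $A_\ell$ vanishes for $|i-j|>b$. A differenced stack is a $1$-banded cascade.

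For $x\in E$, let $X_x$ be the vector field $\partial_\theta\tau_{\theta x}|_{\theta=0}$. Extend $x\mapsto X_x$ to a homomorphism $p\mapsto X_p$ from the tensor algebra of $E$ to differential operators. Differentiating $h(\tau_{\theta_mx_m}\circ\dots\circ\tau_{\theta_1x_1}(s_0))$, starting with $\theta_m$, gives
$$f^{(m)}(p)=(X_ph)(s_0),\qquad p\in E^{\otimes m}.\tag{5}$$
Let $\mu$ be the homomorphism from the tensor algebra to $\mathbb R\oplus\mathcal A$ that extends the inclusion of $E$. The multilinear term of $F_G$ is the restriction of $\mu$ to $E^{\otimes m}$.

If $p$ is a Lie polynomial, then $X_p$ is a vector field whose $\ell$-th component is $s^\ell B_\ell(p)$, where $B_\ell(p)$ is a matrix function of $s^{<\ell}$ and is linear in $p$. This follows by induction from
$$B_\ell([p,q])=X_pB_\ell(q)-X_qB_\ell(p)+[B_\ell(p),B_\ell(q)].\tag{6}$$
The same induction shows that $B_\ell(p)$ is $rb$-banded when $p$ has degree $r$.

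Call $p$ *$\ell$-silent* if $B_i(p)(s_0)=0$ for all $i\le\ell$. Every Lie polynomial is $0$-silent. If $p$ is $D$-silent of degree $j$, then $X_p$ vanishes at $s_0$, and (5) gives
$$f^{(m)}(p\otimes q)=0\qquad\text{for all }q\in E^{\otimes(m-j)}.\tag{7}$$

Let $\mathfrak L_J$ be the span of the Lie monomials that contain exactly one letter from $E_{\{v\}}$ for each $v\in J$, and no others. Then $\mu(\mathfrak L_J)\subseteq E_J$.

For a split $P$ of $J$, write $\mu_P:\bigotimes_iE_{J_i}\to E_J$ for multiplication. Write $\mu_J$ for the case where all parts are single positions. By our normalization, the adjoint $\mu_P^*$ is an isometry.

The following lemma is where we use the rank-one structure. No derivative of a static map with respect to the state enters its count.

**Lemma C.1.** *Let $P=(J_1,\dots,J_k)$ be a split of $J$. Let $\lambda_i:W_i\to\mathfrak L_{J_i}$ be linear maps on Euclidean spaces, with $(\ell-1)$-silent values. Define $\beta:\bigotimes_iW_i\to\mathfrak L_J$ by*
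$$\beta(w_1\otimes\dots\otimes w_k)=[\dots[\lambda_1w_1,\lambda_2w_2],\dots,\lambda_kw_k].$$
*Then $\mu\beta=\mu_P\circ\bigotimes_i\mu\lambda_i$. Moreover, there is a subspace $\mathcal H\subseteq\bigotimes_iW_i$, spanned by at most $S(6bm)^k$ rank-one tensors, such that $\beta(u)$ is $\ell$-silent for all $u\perp\mathcal H$.*

*Proof.* The bracket expands into $2^{k-1}$ signed products. Under $\mu$, all of them vanish except the one in increasing order. This proves the first claim.

Let $p,q$ be $(\ell-1)$-silent and let $i\le\ell$. At $s_0$, the fields $X_p$ and $X_q$ have no component in the layers on which $B_i$ depends. The first two terms of (6) therefore vanish there. So every $\beta(u)$ is $(\ell-1)$-silent, and at $s_0$ the matrix $B_\ell(\beta(w_1\otimes\dots\otimes w_k))$ is the iterated commutator of the matrices $B_\ell(\lambda_iw_i)$.

These matrices are $bm$-banded. Each entry of the commutator is a signed sum of products, with one entry taken from each matrix. Such a product is a rank-one form in $(w_1,\dots,w_k)$. It is specified by one of the $2^{k-1}$ orders, a starting index, and $k$ steps within the band. There are at most $2^{k-1}S(2bm+1)^k\le S(6bm)^k$ of these forms. Let $\mathcal H$ be their span. ∎

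We also need the following observation.

**(★)** Each coordinate of $w\in E_{[j]}$ is a fixed nonzero multiple of a coordinate of $w\,u_{j+1}\cdots u_m$, for suitable basis tensors $u_v\in E_{\{v\}}$ that do not depend on $w$.

Indeed, extend the multi-index of that coordinate to all edges of $G$, and take the corresponding $u_v$.

### C.2 Proof of the lower bound

Let $e\ge1$ bound the number of edges of $G$. Put $\varepsilon_D=1/2$ and $\varepsilon_{\ell-1}=(\varepsilon_\ell/4e)^e$. The lower bound of Theorem 3.1 is the case $b=1$ of the next statement.

**Proposition C.2.** *Suppose a sequence of $b$-banded cascades, of depth $D$ and size at most $S$, has multilinear terms $f_\nu^{(m)}\to\mu$ on $E^{\otimes m}$. Then*
$$S\ge\varepsilon_0(6bm)^{-m}\rho_D(G,n).$$

*Proof.* Suppose instead that $R:=S(6bm)^m<\varepsilon_0\rho_D(G,n)$. Fix a bracketing of an initial interval $[j]$ that attains $\rho_D(G,n)$. Give its leaves height $0$ and its root height $D$. We prove the following by induction on the height, passing to subsequences finitely many times.

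> For each interval $J$ at height $\ell$, there is a subspace $W\subseteq E_J$ of codimension at most $\varepsilon_\ell\dim E_J$, and there are linear maps $\lambda^\nu:W\to\mathfrak L_J$ whose values are $\ell$-silent for cascade $\nu$. They converge to a map $\lambda$ with $\mu\lambda=\mathrm{id}_W$.

At height $0$, take $W=E_J$. Let $\lambda^\nu$ be $\mu_J^*$ followed by the left-nested bracket of the letters.

Now let $J$ have height $\ell\ge1$ and split $P$, and let $W_i,\lambda_i^\nu$ be given for its parts. Put $U=\bigotimes_iW_i$. Lemma C.1 gives maps $\beta^\nu$ and subspaces $\mathcal H^\nu\subseteq U$. The maps $\beta^\nu$ converge to a map $\beta$ with $\mu\beta=\mu_P$ on $U$. Pass to a subsequence along which the orthogonal projections $\Pi^\nu$ onto $\mathcal H^\nu$ converge to a projection $\Pi$. Define
$$W=\mu_P(\ker\Pi)\subseteq E_J .$$

We first bound the codimension of $W$. For $z\in W^\perp$ and $u\in U$,
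$$\langle z,\mu_Pu\rangle=\langle z,\mu_P\Pi u\rangle=\lim_\nu\langle z,\mu_P\Pi^\nu u\rangle .$$
The form on the right depends on $u$ only through at most $R$ rank-one forms. As a tensor on $W^\perp\times W_1\times\dots\times W_k$, it therefore has rank at most $R$. So the restriction of $T_P$ to these spaces has border rank at most
$$R<\varepsilon_{\ell-1}\underline R(T_P).$$
Lemma A.1, with $\delta=\varepsilon_\ell$, now gives $\dim W^\perp<\varepsilon_\ell\dim E_J$.

Next choose a linear right inverse $\iota:W\to\ker\Pi$ of $\mu_P$, and put
$$\lambda^\nu=\beta^\nu(I-\Pi^\nu)\iota .$$
Its values are $\ell$-silent by Lemma C.1. Its limit is $\beta\iota$, and $\mu\beta\iota=\mathrm{id}_W$. This completes the induction.

At the root, $W\ne0$ because $\varepsilon_D<1$. Take $0\ne w\in W$. By (★), there is $q=u_{j+1}\otimes\dots\otimes u_m$ with $w\mu(q)\ne0$. But (7) gives
$$0=f_\nu^{(m)}(\lambda^\nu w\otimes q)\longrightarrow\mu(\lambda w\otimes q)=w\mu(q),$$
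a contradiction. ∎

## D Variations

### D.1 Proof of Theorem 4.1

For a linear map $A$ on a Euclidean space $V$, put $|A|=\|A\|_{\rm HS}/\sqrt{\dim V}$. By (A2), the flattening of a graph tensor at one vertex is a multiple of an isometry. Hence *applying $A$ to one factor of a graph tensor multiplies its norm by $|A|$*.

We repeat the induction of Appendix C.2 for a single stack and keep track of norms. For each interval $J$ at height $\ell$ in the given bracketing, we construct
$$\alpha_J:E_J\to\bigotimes_{v\in J}E_{\{v\}},\qquad \|\alpha_J\|_{\rm op}\le1,$$
such that $\lambda_J=\mathrm{br}_J\circ\alpha_J$ has $\ell$-silent values. Here $\mathrm{br}_J$ inserts a fixed pattern of Lie brackets. It is a sum of $2^{|J|-1}$ signed permutations of the factors, with mutually orthogonal ranges. So $\|\lambda_J\|_{\rm op}^2\le2^{|J|-1}$.

At a leaf, take $\alpha_J=\mu_J^*$ and the left-nested pattern. At a split $P=(J_1,\dots,J_k)$, apply Lemma C.1 with $W_i=E_{J_i}$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and put
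$$\alpha_J=(\alpha_{J_1}\otimes\dots\otimes\alpha_{J_k})(I-\Pi)\mu_P^* .$$
Take $\mathrm{br}_J$ to be the left-nested bracket of the patterns $\mathrm{br}_{J_i}$. Then $\lambda_J=\beta(I-\Pi)\mu_P^*$, which has $\ell$-silent values.

Let $\eta_J=|\alpha_J-\mu_J^*|$. We have $\mu_J^*=(\bigotimes_i\mu_{J_i}^*)\mu_P^*$, and $\mu_P^*$, viewed as a tensor, is $T_P$. Replacing one factor at a time gives
$$\eta_J\le|\Pi\mu_P^*|+\sum_i\eta_{J_i}.$$

The tensor $\Pi T_P$ has rank at most $R=S(6m)^k$, so its flattening along a maximum cut has matrix rank at most $R$. By (A2),
$$\|\Pi T_P\|^2=\langle\Pi T_P,T_P\rangle\le\sqrt R\,\|\Pi T_P\|\;n^{-\operatorname{cut}(P)/2}\|T_P\|.$$
Thus $|\Pi\mu_P^*|\le(R/n^{\operatorname{cut}(P)})^{1/2}\le1/(2mD)$. There are at most $mD$ splits, so $\eta_{[j]}\le1/2$ at the root. Consequently $N=\mu\lambda_{[j]}=\mu_{[j]}\alpha_{[j]}$ satisfies $|N|\ge1/2$.

Let $Q$ be the split $([j],\{j+1\},\dots,\{m\})$. By (7), on $E_{[j]}\otimes E_{\{j+1\}}\otimes\dots\otimes E_{\{m\}}$ we have
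$$(\mu-f^{(m)})\circ(\lambda_{[j]}\otimes I)=\mu_Q\circ(N\otimes I).$$
The squared Hilbert–Schmidt norm of the right side is $|N|^2\dim E_{[m]}$. Therefore, as maps on $E^{\otimes m}$,
$$\|\mu-f^{(m)}\|_{\rm HS}^2\ge2^{-(j-1)}\cdot\tfrac14\dim E_{[m]}\ge2^{-m-1}\|\mu\|_{\rm HS}^2 .$$
The squared Hilbert–Schmidt norm of a multilinear map is its mean square on independent standard Gaussians. This proves the first claim.

For the second claim, fix $\xi$. Each coordinate of $(f-F_G)(\theta_1\xi_1,\dots,\theta_m\xi_m)$ is a polynomial in $\theta$ of degree at most $\max(\Delta,m)$. On this finite-dimensional space, the coefficient of $\theta_1\cdots\theta_m$ is bounded by a constant $C(m,\Delta)$ times the $L^2([-1,1]^m)$ norm. That coefficient is the corresponding coordinate of $f^{(m)}(\xi)-F_G(\xi)$. Square, sum over coordinates and average over $\xi$. Finally, use $\mathbb E\|F_G(x)\|^2\le\mathbb E\|F_G(\xi)\|^2$. ∎

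### D.2 Proof of Theorem 4.2

We extract from the stack an $M$-banded cascade of the same size and depth whose multilinear term is $\mu$. Proposition C.2, applied to a constant sequence, then proves the theorem.

**Reduction to smooth maps.** There are finitely many ReLU preactivations, and each is continuous in the input sequence. Shrink the open set until each of them is either positive throughout or nonpositive throughout. Freezing this pattern replaces the ReLU networks by time-dependent affine maps. So we may assume that all maps are smooth, and that the open set is a product $\Omega_1\times\dots\times\Omega_L$.

Let $\Gamma_t(s,x)$ be the update at time $t$. In layer $\ell$ it multiplies $s^\ell$ by a matrix $A_{\ell,t}(s^{<\ell},x)$, which is block diagonal with unipotent blocks of size at most $M+1$. Hence each $\Gamma_t(\cdot,x)$ is a diffeomorphism of $\mathbb R^S$. Let $\sigma_t:\Omega_1\times\dots\times\Omega_t\to\mathbb R^S$ give the state at time $t$.

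**The state determines the initial components.** Let $\mathcal N$ be the right ideal spanned by the spaces $E_J$ with $1\notin J$. Let $y_t$ be the class of $\prod_{r\le t}(1+x_r)$ in the right module $(\mathbb R\oplus\mathcal A)/\mathcal N$, so that $y_t=y_{t-1}(1+x_t)$.

Suppose $t\le L-m$. Differentiate $F_G$ in $x_{t+1},\dots,x_{t+m-j}$, in the directions $u_{j+1},\dots,u_m$. The result is $(y_t)_{[j]}u_{j+1}\cdots u_m$. The output of the stack is a smooth function of the state at time $t$ and of the later inputs. Evaluate the same derivatives of this function at fixed later inputs. By (★), this gives a smooth map $\psi_t$ on $\mathbb R^S$ with $\psi_t\circ\sigma_t=y_t$.

**A time at which the reachable set stops growing.** Let $r_t$ be the maximal rank of $d\sigma_t$. Then $0=r_0\le r_1\le\dots\le S$, so $r_{t-1}=r_t=:r$ for some $t\le S+1\le L-m$.

Choose a point $z$ at which $\sigma_{t-1}$ has rank $r$, and choose $x^0\in\Omega_t$. Put $s_*=\sigma_{t-1}(z)$. Both $\sigma_{t-1}$ near $z$ and $\sigma_t$ near $(z,x^0)$ have constant rank $r$. Their local images are embedded $r$-dimensional manifolds $\Sigma$ and $\Sigma'$. After shrinking $\Sigma$, we have $\Gamma_t(\Sigma,x^0+x)\subseteq\Sigma'$ for small $x$. Since the dimensions agree, $\Gamma_t(\Sigma,x^0)$ is open in $\Sigma'$.

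Define
$$\tau_x=\Gamma_t(\cdot,x^0)^{-1}\circ\Gamma_t(\cdot,x^0+x).$$
For small $x$, it maps points of $\Sigma$ near $s_*$ into $\Sigma$. Its matrix in layer $\ell$ is
$$A_{\ell,t}(s^{<\ell},x^0+x)\,A_{\ell,t}\big(\tau_x(s)^{<\ell},x^0\big)^{-1}.$$
This depends only on $(s^{<\ell},x)$, is $M$-banded, and equals $I$ at $x=0$. So $\tau$ is the update of an $M$-banded cascade.

On $\Sigma$ we have $\psi_t(\Gamma_t(s,x'))=\psi_{t-1}(s)(1+x')$ for $x'\in\Omega_t$. Applying this to both sides of $\Gamma_t(\tau_xs,x^0)=\Gamma_t(s,x^0+x)$ gives
$$\psi_{t-1}(\tau_xs)=\psi_{t-1}(s)\big(1+x(1+x^0)^{-1}\big).$$
Start the cascade at $s_*$, and read out the $[m]$-component of $\psi_{t-1}$. On small inputs of length $m$, its output is
$$\Big(\psi_{t-1}(s_*)\prod_{i=1}^m\big(1+x_i(1+x^0)^{-1}\big)\Big)_{[m]}.$$
Both $\psi_{t-1}(s_*)$ and $(1+x^0)^{-1}$ have constant term $1$, and products of more than $m$ elements of $\mathcal A$ vanish. The multilinear term is therefore $x_1\cdots x_m$, as required. ∎

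## E Details on the examples

**Proof of Corollary 5.1.** Every $G_P$ arises from $G$ by merging vertices, and the finest split of $[m]$ gives $G$ itself. The claim for $D=1$ follows from (A1).

The bracketing of $[j]$ in which every split has one part gives $\rho_D\ge n^{|\partial[j]|}$, and hence $\rho_D\ge n^\kappa$.

Since $(K+1)^D>m$, every bracketing has a split with $k\le K$ parts. Each edge of its graph crosses one of its $k+1$ cut points, so that graph has at most $(K+1)\kappa$ edges. Now use (A2).

Finally, let $D\ge m$. The leftmost branch of a bracketing consists of $D+1$ nested initial intervals. Two consecutive ones coincide, and the corresponding split has rank at most $n^\kappa$. ∎

**Proof of Corollary 5.2.** For a split with $k$ parts, $G_P$ is the cycle of length $k+1$. Its border rank is nondecreasing in $k$ by (A1). A depth-$D$ bracketing in which all splits have at least $k$ parts exists if and only if $k^D\le m$. This gives the formula.

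For odd $K$ the cycle is bipartite, and (A2) gives $n^{K+1}$. For $K=2$ the tensor is matrix multiplication, whose border rank is $n^{\omega+o(1)}$ (Bini, 1980). ∎

**Proof of Corollary 5.3.** The bounds on $S_D$ follow from Theorem 3.1 and (A2). The first row of the table follows from the preceding proof.

*Grids.* Put $k=\lfloor b^{1/D}\rfloor$. A $k$-ary bracketing of the first $k^D$ rows has at least $(k-1)a$ edges in every split. The bracketing of the first row by one-part splits has $a$ edges in every split. So
$$e_D\ge a\max(1,k-1)\ge ab^{1/D}/3.$$

Conversely, suppose all splits of some bracketing have more than $4ab^{1/D}$ edges. Degrees are at most $4$, so intervals at height $1$ have length greater than $ab^{1/D}$. The cutwidth is at most $2a$, so every split has more than $2b^{1/D}-1\ge b^{1/D}$ parts. The root then has length greater than $ab$, which is impossible.

*Dyadic networks.* Put $\gamma=(1-\alpha)/(1-\alpha^D)$. Consider a split of $J$ whose parts have length at least $s$. It has at most $2|J|/s$ cut points, and each is crossed by $O(s^{1-\alpha})$ edges from blocks of length at most $s$. For $2^i>s$, at most $|J|2^{-i}+2$ blocks of length $2^i$ meet $J$. Summing the geometric series shows that the split has at most
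$$C\big(|J|s^{-\alpha}+m^{1-\alpha}\big)$$
edges, where $C=C(\alpha)$.

If $e_D\le2Cm^{1-\alpha}$, then $e_D\le2Cm^\gamma$. Otherwise, every split of an optimal bracketing satisfies $|J|\ge(e_D/2C)s^\alpha$, where $s$ is the length of its shortest part. Induction on the height gives
$$m\ge(e_D/2C)^{1+\alpha+\dots+\alpha^{D-1}},$$
and again $e_D\le2Cm^\gamma$.

For the lower bound, put $a_0=0$ and $a_\ell=\gamma+\alpha a_{\ell-1}$, so that $a_D=1$. For large $h$, the lengths $s_\ell=2^{\lfloor ha_\ell\rfloor}$ increase strictly. Use the dyadic blocks of length $s_\ell$ at height $\ell$. A split at height $\ell$ cuts the edges of all its sub-blocks of length $2s_{\ell-1}$. It therefore has at least $s_\ell(2s_{\ell-1})^{-\alpha}\ge m^\gamma/4$ edges. ∎
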